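# FIXED POINTS OF ASYMPTOTICALLY NONEXPANSIVE OPERATORS IN TRANSFINITELY SMOOTH SPACES AND THE WEAK FIXED POINT PROPERTY OF $C(K)$

Claude

*Autonomous unpublished manuscript*

We prove that every asymptotically nonexpansive self-map of a nonempty weakly compact convex set has a fixed point if the underlying Banach space is transfinitely smooth. The same holds for asymptotically pseudocontractive maps that are uniformly continuous and uniformly asymptotically regular. Transfinite smoothness is an isomorphic property shared by superreflexive spaces, by reflexive spaces of arbitrarily large countable Szlenk index, and by all scattered $C^*$-algebras. Consequently, $C(K)$ has the weak fixed point property if and only if the compact space $K$ is scattered, and a $C^*$-algebra has it if and only if it is scattered.

**Keywords:** Fixed point, asymptotically nonexpansive operator, asymptotically pseudocontractive operator, weak fixed point property, scattered compact space.

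**MSC2020:** 47H09, 47H10, 46B03, 46E15, 46L05.

## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, weakly compact and convex. Given $S:C\to C$, consider the problem of finding $x^\dagger\in C$ with

$$S(x^\dagger)=x^\dagger. \tag{1}$$

The space $X$ has the *weak fixed point property* if (1) is solvable for every such $C$ and every nonexpansive $S$.

Yao and Zhu [20] couple a fixed point problem for an asymptotically pseudocontractive operator with two variational inequalities. As is usual for this class of operators, introduced by Schu [16], their convergence theorem assumes that a solution exists. It also depends on Hilbert space geometry, through Zhou's demiclosedness principle [21]. We ask when solutions exist without any assumption on the geometry of the given norm.

For asymptotically nonexpansive operators, (1) is solvable in uniformly convex spaces [6], in nearly uniformly convex spaces [19] and under uniform normal structure [12]. The recent fixed point theorem for nonexpansive operators in reflexive spaces [14], combined with [18], adds the superreflexive spaces. For uniformly Lipschitz, uniformly asymptotically regular asymptotic pseudocontractions, existence in Hilbert spaces is proved in [21].

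In spaces of continuous functions, even the nonexpansive case has been unclear. Alspach's example [1] shows that $C(K)$ fails the weak fixed point property when $K$ is not scattered. Maurey [13] proved the property for $c_0$, and Elton, Lin, Odell and Szarek [5] proved it for $C[0,\omega^n]$, $n<\omega$. The case of scattered $K$ with $K^{(\omega)}\ne\emptyset$, beginning with $C[0,\omega^\omega]$, was left open; see [3] for partial results. The property is also known for the compact operators on a Hilbert space [4], and was recently obtained for all renormings of $c_0$ [22].

We solve (1) in a class of spaces that we call transfinitely smooth. The operator may be asymptotically nonexpansive, or it may be a uniformly continuous, uniformly asymptotically regular asymptotic pseudocontraction. The class contains every space isomorphic to a subspace of a scattered $C^*$-algebra. In particular, this settles the question about $C(K)$.

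The proof constructs approximate fixed points that depend in a Lipschitz way on a probability vector, and then selects a strongly convergent sequence among them. The averaging step adapts the concentration argument of Kalton and Randrianarivony [10]. That step gives only approximate convergence, which is not enough to repeat it. The main point is to pass from approximate to exact convergence by adjoining $\aleph_1$ vertices to the simplex. The pigeonhole arguments used for this are modelled on the boundedness theorem for well-founded relations [11].

## 2. Preliminaries

Complex spaces are regarded as real spaces, $\mathbb N=\{1,2,\dots\}$, and $J$ is the normalized duality map. Let $k_n\ge1$ with $k_n\to1$. An operator $S:C\to C$ is called

- *asymptotically nonexpansive* if $\|S^nx-S^ny\|\le k_n\|x-y\|$ for all $n,x,y$;
- *asymptotically pseudocontractive* if for all $n,x,y$ there is $j\in J(x-y)$ with $\langle S^nx-S^ny,j\rangle\le k_n\|x-y\|^2$;
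- *uniformly asymptotically regular* if $\sup_{x\in C}\|S^{n+1}x-S^nx\|\to0$.

A $C^*$-algebra is *scattered* if each of its self-adjoint elements has countable spectrum. A compact Hausdorff space is scattered if and only if every continuous real function on it has countable range [15].

**Lemma 2.1** ([2]). *Let $C$ be a nonempty closed convex subset of a Banach space, let $U:C\to C$ be continuous, and let $\kappa<1$. Suppose that for all $x,y\in C$ some $j\in J(x-y)$ satisfies $\langle Ux-Uy,j\rangle\le\kappa\|x-y\|^2$. Then $U$ has a unique fixed point.*

**Lemma 2.2** ([8, 9]). *A separable scattered $C^*$-algebra $A$ has an increasing family of closed ideals $(I_\alpha)_{\alpha\le\gamma}$, with $\gamma<\omega_1$, $I_0=0$ and $I_\gamma=A$, such that $I_\lambda=\overline{\bigcup_{\alpha<\lambda}I_\alpha}$ at limit ordinals and each $I_{\alpha+1}/I_\alpha$ is isomorphic to the algebra $\mathcal K(H)$ of compact operators on some separable Hilbert space.*

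**Lemma 2.3.** *Let $(\xi_\alpha)_{\alpha<\omega_1}$ be points of a separable pseudometric space and let $\varepsilon>0$. Then some $\xi_\beta$ is within $\varepsilon$ of $\xi_\alpha$ for uncountably many $\alpha$.*

*Proof.* Cover the space by countably many sets of diameter at most $\varepsilon$. □

The next estimate is due to Goebel and Kirk [7]. We include the proof because no fixed convex structure will be available.

**Lemma 2.4.** *Let $(\Omega,\rho)$ be a metric space of diameter at most $d$, and let $\sigma:\Omega\to\Omega$ be an isometry. Suppose that $z_0,\dots,z_N\in\Omega$ satisfy*

$$\rho(w,z_{i+1})\le\tfrac12\rho(w,z_i)+\tfrac12\rho(w,\sigma z_i),\quad\forall w\in\Omega,\ i<N. \tag{2}$$

*If $n\geq1$ and $N\ge n2^n$, then $\rho(z_N,\sigma z_N)\le4d/(n+2)$.*

*Proof.* Put $c_i=\rho(z_i,\sigma z_i)$. By (2), $z_{i+1}$ is within $c_i/2$ of both $z_i$ and $\sigma z_i$. Hence $c_{i+1}\le c_i$. We claim that, for $i+l\le N$,

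$$\rho(\sigma z_{i+l},z_i)\ge(1+l/2)c_i-2^l(c_i-c_{i+l}). \tag{3}$$

This is clear for $l=0$. If it holds for $l$, then (2) with $w=\sigma z_{i+l+1}$ gives

$$\begin{aligned}\rho(w,z_i)&\ge2\rho(w,z_{i+1})-(l+1)c_i/2\\&\ge(l+2-2^{l+1})c_{i+1}+2^{l+1}c_{i+l+1}-(l+1)c_i/2.\end{aligned}$$

Since $l+2\le2^{l+1}$, we may replace $c_{i+1}$ by $c_i$. This proves (3) for $l+1$.

Among $2^n$ consecutive blocks of length $n$, one satisfies $c_i-c_{i+n}\le2^{-n}d$. For this block, (3) gives $(1+n/2)c_i\le2d$, and $c_N\le c_i$. □

Let $P$ be a countable, possibly empty, set of continuous seminorms on $X$. A sequence $(v_j)$ is *$P$-null* if it is weakly null and $p(v_j)\to0$ for every $p\in P$. A *$P$-null tree of height $k$* is a family

$$v(j_1,\dots,j_i),\qquad 1\le i\le k,\quad j_1,\dots,j_i\in\mathbb N,$$

in the closed unit ball that is $P$-null in its last index whenever the other indices are fixed. For a continuous seminorm $p$, put

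$$s_k(p,P)=\sup\ \limsup_{j_1\to\infty}\cdots\limsup_{j_k\to\infty}\ p\Big(\sum_{i=1}^kv(j_1,\dots,j_i)\Big),$$

where the supremum is over all such trees.

**Definition 2.1.** The seminorm $p$ is *smooth modulo $P$* if $s_k(p,P)/k\to0$. For $\alpha<\omega_1$, let $\mathcal P_\alpha(X)$ consist of the continuous seminorms that are smooth modulo a countable subset of $\bigcup_{\beta<\alpha}\mathcal P_\beta(X)$. Put $\mathcal P(X)=\bigcup_{\alpha<\omega_1}\mathcal P_\alpha(X)$. The space $X$ is *transfinitely smooth* if the norm of each separable closed subspace $Y$ belongs to $\mathcal P(Y)$.

Enlarging $P$ preserves smoothness modulo $P$, and the classes $\mathcal P_\alpha(X)$ increase with $\alpha$. A seminorm that is smooth modulo a countable subset of $\mathcal P(X)$ belongs to $\mathcal P(X)$. So does a seminorm dominated by a multiple of a member of $\mathcal P(X)$. Induction on $\alpha$ also gives

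$$p\in\mathcal P(X),\quad U:Y\to X\text{ bounded and linear}\quad\Longrightarrow\quad p\circ U\in\mathcal P(Y). \tag{4}$$

Thus transfinite smoothness passes to closed subspaces and to isomorphic spaces.

**Lemma 2.5.** *The following spaces are transfinitely smooth:*

(i) *spaces with an equivalent asymptotically uniformly smooth norm, in particular superreflexive spaces;*

(ii) *countable $c_0$-sums and $\ell_r$-sums, $1<r<\infty$, of transfinitely smooth spaces;*

(iii) *scattered $C^*$-algebras.*

*Proof.* We may assume that all the spaces are separable. Suppose that $h$ is continuous and nondecreasing, and that $\limsup_j\|x+v_j\|\le h(\|x\|)$ for all $x$ and all $P$-null sequences in the unit ball. Then $s_k(\|\cdot\|,P)\le h^k(0)$, where $h^k$ is the $k$th iterate.

(i) Asymptotic uniform smoothness and convexity give, for each $\eta>0$, a number $b>0$ such that $h(a)=\max\{a,b\}+\eta$ is admissible with $P=\emptyset$. Hence $s_k\le b+k\eta$.

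(ii) Let $P$ consist of the norms of the coordinates. Then $P\subset\mathcal P(X)$ by (4). Take $h(a)=\max\{a,1\}$ or $h(a)=(a^r+1)^{1/r}$.

(iii) Let $I$ be a closed ideal of a separable $C^*$-algebra $B$, and let $(e_n)$ be an approximate unit of $I$. Let $P$ consist of the seminorms

$$q(x)=\operatorname{dist}(x,I),\qquad\|e_nx\|,\qquad\|xe_n\|\quad(n\in\mathbb N).$$

Let $(v_j)$ be a $P$-null sequence in the unit ball. For $x\in I$ we have $x^*v_j\to0$ and $xv_j^*\to0$. Thus $x$ and $(v_j)$ define orthogonal elements of $\ell_\infty(B)/c_0(B)$, and $\limsup_j\|x+v_j\|\le\max\{\|x\|,1\}$. For arbitrary $x\in B$, it follows that

$$\limsup_j\|x+v_j\|\le\max\{\|x\|,1\}+2q(x),\qquad q(x+v_j)\to q(x).$$

By induction, adding $k$ levels of a $P$-null tree to $x$ gives an iterated upper limit of at most $\max\{\|x\|,1\}+2kq(x)$. Therefore $s_k(\|\cdot\|,P)\le1$. The norm of $B$ thus belongs to $\mathcal P(B)$ whenever $P\subset\mathcal P(B)$.

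First take $B=I=\mathcal K(H)$, with $e_n$ of finite rank. The spaces $e_nB$ and $Be_n$ are isomorphic to Hilbert spaces. By (i) and (4), $\mathcal K(H)$ is transfinitely smooth.

Now use induction along the series in Lemma 2.2. At a successor, take $B=I_{\alpha+1}$ and $I=I_\alpha$. At a limit $\lambda$, take $B=I=I_\lambda$, with an approximate unit in $\bigcup_{\alpha<\lambda}I_\alpha$. In both cases $P\subset\mathcal P(B)$ by (4). □

## 3. Main results

We consider problem (1) under the following conditions:

(C1): $X$ is transfinitely smooth, and $C\subset X$ is nonempty, weakly compact and convex;

(C2): $S:C\to C$ is asymptotically nonexpansive;

(C3): $S:C\to C$ is asymptotically pseudocontractive, uniformly continuous and uniformly asymptotically regular.

For a set $\Gamma$, let $\Delta(\Gamma)$ be the set of finitely supported probability vectors on $\Gamma$ with rational entries, with the $\ell_1$ metric. Its vertices are denoted by $\delta_v$. Put $\Delta=\Delta(\mathbb N)$ and $\Delta_N=\Delta(\{1,\dots,N\})$. A sequence $(\nu_n)$ in $\Delta$ is *escaping* if $\min\operatorname{supp}\nu_n\to\infty$.

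**Algorithm 3.1.** *Let $D$ be a bounded convex set in a normed space. Let $a_i\in D$, and let $G_i$ be maps from subsets of $D$ into $D$. For $\mu\in\Delta$, put*

$$M=\max\operatorname{supp}\mu,\qquad u_i=\sum_{j\ge i}\mu_j,\qquad\theta_i=u_{i+1}/u_i\quad(1\le i\le M).$$

*Provided that the arguments lie in the respective domains, compute*

$$\begin{cases}y_M=G_M(a_M),\\y_i=G_i\big((1-\theta_i^2)a_i+\theta_i^2y_{i+1}\big),\quad i=M-1,\dots,1.\end{cases} \tag{5}$$

*The output is $y_1(\mu)$.*

Observe that

$$y_i=G_i(y_{i+1})\quad\text{for }i<\min\operatorname{supp}\mu. \tag{6}$$

**Lemma 3.1.** *Suppose that $G_i$ is $l_i$-Lipschitz, where $l_i\ge1$ and $\prod_il_i\le\Lambda$. If $d=\operatorname{diam}D$, then*

$$\|y_1(\mu)-y_1(\mu')\|\le4\Lambda d\,\|\mu-\mu'\|_1.$$

*Proof.* Use primes for the quantities belonging to $\mu'$, and assume $M\le M'$. Since $\min\{\theta_i,\theta_i'\}^2\le\theta_i\theta_i'$, we have

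$$\|y_i-y_i'\|\le l_i\big(\theta_i\theta_i'\|y_{i+1}-y_{i+1}'\|+2d|\theta_i-\theta_i'|\big),\quad i\le M.$$

The first term is absent for $i=M$, because $\theta_M=0$. Now $\prod_{j<i}\theta_j=u_i$ and $1-\theta_i=\mu_i/u_i$. Hence

$$\|y_1-y_1'\|\le2\Lambda d\sum_{i\le M}|\mu_iu_i'-\mu_i'u_i|\le2\Lambda d\sum_i\big(|\mu_i-\mu_i'|+\mu_i'|u_i-u_i'|\big).$$

The last sum is at most $2\|\mu-\mu'\|_1$. □

**Theorem 3.1.** *Let $W$ be a weakly compact subset of a transfinitely smooth space $X$, and let $\mathcal M$ be a countable family of Lipschitz maps from $\Delta$ to $W$. Then there is an escaping sequence $(\nu_n)$ such that $(m(\nu_n))$ converges strongly for every $m\in\mathcal M$.*

*Proof.* Since $\Delta$ is countable, we may assume that $X$ is separable. In this proof, a *family* is a countable indexed family of Lipschitz maps $m:\Delta\to W$, each with a specified Lipschitz bound $L_m>0$.

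Call a countable set $P$ of continuous seminorms *good* if every family admits an escaping sequence $(\nu_n)$ and points $x_m\in W$ such that each sequence $(m(\nu_n)-x_m)$ is $P$-null.

Call $P$ *almost good* if, for every family and every $\eta>0$, there are an escaping sequence $(\nu_n)$ and points $x_m\in W$ such that

$$m(\nu_n)\rightharpoonup x_m,\qquad\limsup_{n}p(m(\nu_n)-x_m)\le\eta L_m,\quad\forall m,\ \forall p\in P. \tag{7}$$

By the Eberlein–Šmulian theorem and diagonalization, every sequence in $\Delta$ has a subsequence along which all maps of a given family converge weakly. In particular, the empty set is good.

**Step 1.** *If $P$ is good and $F$ is a finite set of seminorms that are smooth modulo $P$, then $F$ is almost good.*

Fix a family and $\eta>0$. Choose $k$ with $s_k(p,P)<\eta k/4$ for all $p\in F$. For each $m$, put

$$m_k(\mu^1,\dots,\mu^k)=m\big((\mu^1+\dots+\mu^k)/k\big).$$

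We define maps $m_i:\Delta^i\to W$ for $i=k-1,\dots,0$, each $(L_m/k)$-Lipschitz in every variable. Given the maps $m_i$, apply the goodness of $P$ to all the maps

$$m_i(\mu^1,\dots,\mu^{i-1},\cdot\,).$$

There are countably many of these. We obtain one escaping sequence $(\nu_{i,j})_j$, and define $m_{i-1}(\mu^1,\dots,\mu^{i-1})$ to be the corresponding limit. Weak lower semicontinuity preserves the Lipschitz bounds.

Since $\operatorname{diam}\Delta=2$, the vectors

$$\frac{k}{2L_m}\Big(m_i(\nu_{1,j_1},\dots,\nu_{i,j_i})-m_{i-1}(\nu_{1,j_1},\dots,\nu_{i-1,j_{i-1}})\Big)$$

form a $P$-null tree. Their sums telescope, so

$$\limsup_{j_1}\cdots\limsup_{j_k}\ p\big(m_k(\nu_{1,j_1},\dots,\nu_{k,j_k})-m_0\big)<\eta L_m/2,\quad p\in F.$$

Given $n$, choose $j_1,\dots,j_k$ successively and sufficiently large. Then $\nu_n=k^{-1}\sum_i\nu_{i,j_i}$ is supported beyond $n$, and $p(m(\nu_n)-m_0)<\eta L_m/2$ for $p\in F$ and the first $n$ maps $m$. Pass to a subsequence with weak limits $x_m$. These satisfy $p(x_m-m_0)\le\eta L_m/2$, which proves (7).

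**Step 2.** *If $P$ is countable and all its finite subsets are almost good, then $P$ is good.*

We may assume $P\ne\emptyset$. Enumerate $P$ as $p_1,p_2,\dots$ and the given family as $m^1,m^2,\dots$, allowing repetitions. Let

$$\Gamma=\mathbb N\sqcup(\omega_1\times\mathbb N).$$

Well-order $\Gamma$ by placing $\mathbb N$ first and ordering the pairs lexicographically. The set $\Gamma_v$ of predecessors of any $v$ is countable. We extend every $m$ to an $L_m$-Lipschitz map $\Delta(\Gamma)\to W$, adding one vertex at a time.

Let $v=(\alpha,n)$, and suppose that the maps are defined on $\Delta(\Gamma_v)$. Define an affine nonexpansive map $\pi_v:\Delta\to\Delta(\Gamma_v)$ as follows.

- If $\alpha=0$, let $\pi_v$ be the inclusion.
- If $\alpha>0$, choose a nondecreasing sequence $\alpha_i<\alpha$ with $\sup_i(\alpha_i+1)=\alpha$, and put $\pi_v\delta_i=\delta_{(\alpha_i,n+1)}$.

Consider the countably many maps

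$$\nu\mapsto m\big((1-t)\mu+t\pi_v\nu\big),\qquad\mu\in\Delta(\Gamma_v),\quad t\in\mathbb Q\cap(0,1],$$

with Lipschitz bounds $tL_m$. Apply (7) to them, with the seminorms $p_1,\dots,p_n$ and $\eta=2^{-n}$. Let $(\nu_{v,j})_j$ be the resulting escaping sequence, and define

$$m\big((1-t)\mu+t\delta_v\big)=\operatorname*{w-lim}_{j\to\infty}\ m\big((1-t)\mu+t\pi_v\nu_{v,j}\big). \tag{8}$$

For each $j$, substituting $\pi_v\nu_{v,j}$ for $\delta_v$ is nonexpansive in $\ell_1$. Hence the extension is still $L_m$-Lipschitz, and its values lie in $W$. Since supports are finite, the recursion defines $m$ on all of $\Delta(\Gamma)$.

Define increasing pseudometrics on $\Delta(\Gamma)$ by

$$d_n(\mu,\mu')=\max_{i,l\le n}\frac{p_i\big(m^l(\mu)-m^l(\mu')\big)}{L_{m^l}}.$$

Each is separable, because $X$ is separable. Let $E(\alpha,n)$ be the set of vectors supported on $\{(\alpha,r):r\ge n\}$. We claim that every $\mu\in E(\beta,n)$ has the following two properties.

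(a) For each $\alpha<\beta$, there is $\mu'\in E(\alpha,n+1)$ with $d_n(\mu,\mu')\le2^{2-n}$.

(b) For each $N$, there is $\nu\in\Delta$ supported beyond $N$ with $d_n(\mu,\nu)\le2^{2-n}$.

To prove them, suppose that the largest point in the support of a vector is $v=(\gamma,r)$, with mass $t$. A *reduction* replaces $t\delta_v$ by $t\pi_v\nu_{v,j}$. By (7) and (8), for all large $j$ this moves the vector by at most $2^{1-r}t$ in $d_r$. It also lowers the nonnegative quantity

$$\Phi(\mu)=\sum_{(\gamma,r)\in\omega_1\times\mathbb N}2^{2-r}\mu_{(\gamma,r)}$$

by at least $2^{1-r}t$. The largest support point strictly decreases, so every succession of reductions is finite.

Starting from $\mu\in E(\beta,n)$, only second coordinates $r\ge n$ occur. If $j$ is always taken large enough, the total movement in $d_n$ is therefore at most $\Phi(\mu)\le2^{2-n}$.

For (a), reduce as long as the largest support point has first coordinate greater than $\alpha$. Since $(\nu_{v,j})_j$ is escaping, we can choose $j$ so that every new point has first coordinate at least $\alpha$. At the end, all first coordinates equal $\alpha$. No original point remains, so all second coordinates are at least $n+1$.

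For (b), reduce until the support lies in $\mathbb N$. Whenever $v$ has first coordinate $0$, choose $\nu_{v,j}$ supported beyond $N$. This proves the claim.

Call $\mu\in\Delta(\Gamma)$ *$n$-large* if, for uncountably many $\alpha$, some member of $E(\alpha,n)$ is within $2^{-n}$ of $\mu$ in $d_n$. Lemma 2.3 gives a $1$-large vector $\mu^1$.

Suppose that $\mu^n$ is $n$-large. By (a), for every $\alpha<\omega_1$ there is $\xi_\alpha\in E(\alpha,n+1)$ with $d_n(\mu^n,\xi_\alpha)\le5\cdot2^{-n}$. By Lemma 2.3, applied to $d_{n+1}$, one of the $\xi_\alpha$ is $(n+1)$-large. Take it as $\mu^{n+1}$. Thus

$$d_n(\mu^n,\mu^{n+1})\le5\cdot2^{-n}.$$

By (b), there is also $\nu_n\in\Delta$, supported beyond $n$, with $d_n(\mu^n,\nu_n)\le5\cdot2^{-n}$. The escaping sequence $(\nu_n)$ is therefore Cauchy in every $d_l$. Pass to a subsequence along which $m(\nu_n)\rightharpoonup x_m$ for all $m$. Weak lower semicontinuity gives $p_i(m(\nu_n)-x_m)\to0$ for all $i$ and $m$. Hence $P$ is good.

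**Step 3.** We show by induction on $\alpha$ that every countable $P\subset\bigcup_{\beta<\alpha}\mathcal P_\beta(X)$ is good.

A nonempty finite set $F\subset P$ lies in some $\mathcal P_\beta(X)$ with $\beta<\alpha$. Its members are smooth modulo a common countable subset of $\bigcup_{\gamma<\beta}\mathcal P_\gamma(X)$, which is good by the induction hypothesis. Step 1 shows that $F$ is almost good. Step 2 then shows that $P$ is good.

In particular, the set consisting of the norm of $X$ is good. □

**Theorem 3.2.** *Suppose that (C1) holds and that $S$ satisfies (C2) or (C3). Then $S$ has a fixed point.*

*Proof.* The smallest closed convex $S$-invariant set containing a given point is separable. We may therefore assume that $C$ is separable. Put $d=\operatorname{diam}C$.

It suffices to construct a Lipschitz map $m:\Delta\to C$ such that

$$\|Sm(\nu_n)-m(\nu_n)\|\to0\quad\text{for every escaping sequence }(\nu_n). \tag{9}$$

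Indeed, Theorem 3.1 then gives a strongly convergent sequence of approximate fixed points, and $S$ is continuous.

**Case 1. Condition (C2) holds.** Give $C^{\mathbb Z}$ the supremum metric, and put $(\sigma z)(j)=z(j+1)$. The isometry $\sigma$ preserves the set of complete orbits

$$\Omega=\{z\in C^{\mathbb Z}:z(j+1)=Sz(j)\text{ for all }j\}.$$

We first prove the following assertion, which shows in particular that $\Omega\ne\emptyset$.

(R) *For every countable $A\subset C^{\mathbb Z}$, there is a nonexpansive map $R:A\cup\Omega\to\Omega$ that fixes every point of $\Omega$.*

Choose $n_i\geq1$ with $k_{n_i}\le1+2^{-i}$. Put $t_0=0$ and $t_i=n_1+\dots+n_i$. For $z\in C^{\mathbb Z}$, run Algorithm 3.1 in $C$ with

$$G_i=S^{n_i},\qquad a_i=z(-t_i),$$

and denote the resulting points by $y_i(\mu,z)$.

Let $\mu^{[r]}$ be the image of $\mu$ under $i\mapsto\max\{i,r\}$. Lemma 3.1, applied to $G_r,G_{r+1},\dots$, shows that $\mu\mapsto y_r(\mu^{[r]},z)$ is Lipschitz. Apply Theorem 3.1 to these maps, for $r\in\mathbb N$ and $z\in A$. We obtain an escaping sequence $(\nu_n)$ for which all the strong limits

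$$w_r(z)=\lim_{n\to\infty}y_r(\nu_n,z)$$

exist. They also exist for every $z\in\Omega$, because in that case (5) gives $y_r(\mu,z)=z(-t_{r-1})$.

By (6), $w_r(z)=S^{n_r}w_{r+1}(z)$. Thus there is a unique $Rz\in\Omega$ with $(Rz)(-t_{r-1})=w_r(z)$ for all $r$. The map $R$ fixes $\Omega$ pointwise.

Put $b_n=\min\operatorname{supp}\nu_n$. For each $j\in\mathbb Z$, (6) gives

$$(Rz)(j)=\lim_{n\to\infty}S^{\,j+t_{b_n-1}}\,y_{b_n}(\nu_n,z).$$

Backward induction in (5) also gives

$$\|y_{b_n}(\nu_n,z)-y_{b_n}(\nu_n,z')\|\le\prod_{i\ge b_n}(1+2^{-i})\,\|z-z'\|_\infty.$$

Both this product and $k_{j+t_{b_n-1}}$ tend to $1$. Hence $R$ is nonexpansive, which proves (R).

The map in (R) depends on $A$, and its range need not lie in $A$. We handle this with a second use of $\omega_1$. Fix $a\in C^{\mathbb Z}$. For $\alpha<\omega_1$, recursively choose a countable set $A_\alpha\subset C^{\mathbb Z}$ and a map $R_\alpha$ given by (R) for $A_\alpha$. We require $A_\alpha$ to be closed under $\sigma$ and under rational convex combinations, and to contain

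$$\{a\}\cup\bigcup_{\beta<\alpha}\big(A_\beta\cup R_\beta(A_\beta)\big).$$

Define nonexpansive maps $V_\alpha:A_\alpha\to\Omega$ by

$$V_\alpha z=R_\alpha\big((z+\sigma z)/2\big).$$

For $\alpha_1>\dots>\alpha_N$ and $\mu\in\Delta_N$, run Algorithm 3.1 in $C^{\mathbb Z}$ with $G_i=V_{\alpha_i}$ and $a_i=a$. All arguments lie in the required domains. Let $f_{\alpha_1\dots\alpha_N}(\mu)\in C$ be the coordinate at $0$ of the output. These maps are $4d$-Lipschitz by Lemma 3.1, and $f_{\alpha_1\dots\alpha_{N+1}}$ extends $f_{\alpha_1\dots\alpha_N}$.

Let $b=\min\operatorname{supp}\mu$. The points $y_b,y_{b-1},\dots,y_1$ lie in $\Omega$. By (6), they satisfy (2), because each $R_\alpha$ is nonexpansive and fixes all of $\Omega$. Lemma 2.4 therefore gives

$$\|Sf_{\alpha_1\dots\alpha_N}(\mu)-f_{\alpha_1\dots\alpha_N}(\mu)\|\le\frac{4d}{n+2}\quad\text{if }\min\operatorname{supp}\mu>n2^n. \tag{10}$$

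Let $\mathcal F_N$ be the set of all maps $f_{\alpha_1\dots\alpha_N}$, with the uniform metric. It is separable, since $\Delta_N$ is totally bounded, $C$ is separable and the maps have a common Lipschitz bound. Call $g\in\mathcal F_N$ *persistent* if, for every $\alpha<\omega_1$, it is within $2^{-N}$ of some $f_{\alpha_1\dots\alpha_N}$ with $\alpha_N>\alpha$.

Lemma 2.3 gives a persistent $g_1\in\mathcal F_1$. Suppose that $g_N\in\mathcal F_N$ is persistent. For each $\alpha$, choose $\alpha_1>\dots>\alpha_N>\alpha$ as in the definition, and form $f_{\alpha_1\dots\alpha_N\alpha}\in\mathcal F_{N+1}$. By Lemma 2.3, one of these maps is persistent. Call it $g_{N+1}$. Its restriction to $\Delta_N$ is within $2^{-N}$ of $g_N$.

Consequently, $m(\mu)=\lim_Ng_N(\mu)$ exists for every $\mu\in\Delta$. This map is $4d$-Lipschitz and inherits (10). Thus (9) holds.

**Case 2. Condition (C3) holds.** Let $0<\lambda<1$, and let $n$ satisfy $\lambda k_n<1$. By Lemma 2.1, the equation

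$$Qx=(1-\lambda)x+\lambda S^nQx$$

defines a map $Q:C\to C$. Asymptotic pseudocontractivity gives

$$(1-\lambda k_n)\|y-y'\|\le\|(y-\lambda S^ny)-(y'-\lambda S^ny')\|,\quad y,y'\in C.$$

Put $G=S^nQ=\lambda^{-1}(Q-(1-\lambda)I)$. Applying this inequality to the pairs $(Qx,Qx')$ and $(Qx,x)$, we obtain

$$\operatorname{Lip}(G)\le\frac{1-\lambda}{\lambda}\Big(1+\frac1{1-\lambda k_n}\Big),\qquad\|Gx-x\|\le\frac{\|S^nx-x\|}{1-\lambda k_n}. \tag{11}$$

The first bound tends to $(2-\lambda)/\lambda$ as $n\to\infty$. The second bound and the uniform continuity of $S$ show that $G$ sends approximate fixed point sequences of $S$ to such sequences.

We choose maps $G_1,G_2,\dots$ of this form successively. Given $G_1,\dots,G_{i-1}$, there is $\varepsilon_i>0$ such that their composition sends

$$\{x\in C:\|Sx-x\|\le\varepsilon_i\}\quad\text{into}\quad\{x\in C:\|Sx-x\|\le2^{-i}\}.$$

Choose $\lambda$ close to $1$, and then choose $n$ large. By (11), we can arrange that $\operatorname{Lip}(G_i)\le1+2^{-i}$. By uniform asymptotic regularity, we can also arrange that $\|Sx-x\|\le\varepsilon_i$ on $S^n(C)\supset G_i(C)$.

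Run Algorithm 3.1 with these maps and any points $a_i\in C$, and put $m(\mu)=y_1(\mu)$. Lemma 3.1 shows that $m$ is Lipschitz. If $b=\min\operatorname{supp}\mu$, then (6) gives $m(\mu)\in G_1\cdots G_b(C)$. Hence $\|Sm(\mu)-m(\mu)\|\le2^{-b}$, which proves (9). □

Combining Theorem 3.2 with Lemma 2.5, we obtain the following characterizations.

**Corollary 3.1.** *For a $C^*$-algebra $A$, the following are equivalent:*

(i) *$A$ is scattered;*

(ii) *for every equivalent norm on $A$, every asymptotically nonexpansive self-map of a nonempty weakly compact convex subset of $A$ has a fixed point;*

(iii) *$A$ has the weak fixed point property.*

*Proof.* Lemma 2.5 and Theorem 3.2 show that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that a self-adjoint $h\in A$ has uncountable spectrum. Choose a Cantor set $F\subset\operatorname{sp}(h)\setminus\{0\}$. Extend each real function in $C(F)$ by giving it the value $0$ at $0$, interpolating affinely on the bounded gaps of $F\cup\{0\}$, and keeping it constant on each of the two remaining half-lines. Functional calculus then embeds $C(F)$ linearly and isometrically in the self-adjoint part of $A$. By the Banach–Mazur theorem, this part contains an isometric copy of $L_1[0,1]$. Alspach's example [1] shows that (iii) fails. □

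**Corollary 3.2.** *Let $K$ be a compact Hausdorff space. The real or complex space $C(K)$ has the weak fixed point property if and only if $K$ is scattered. If $K$ is scattered, every Banach space isomorphic to a subspace of $C(K)$ has this property. In particular, every renorming of $C[0,\omega^\omega]$ has it.*

*Proof.* The complex algebra $C(K)$ is scattered exactly when $K$ is. The positive assertions follow because transfinite smoothness passes to subspaces and isomorphic spaces. The counterexample in Corollary 3.1 lies in the real part of $C(K)$. □

**Corollary 3.3.** *Let $X$ be obtained from superreflexive spaces by any, possibly transfinite, succession of countable $\ell_r$-sums with $1<r<\infty$, passages to closed subspaces and renormings. Let $C\subset X$ be nonempty, bounded, closed and convex. Then every operator satisfying (C2) or (C3) has a fixed point.*

*Proof.* The space $X$ is reflexive, and it is transfinitely smooth by Lemma 2.5. □

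Corollary 3.3 covers Szlenk's separable reflexive spaces [17], whose Szlenk indices are unbounded below $\omega_1$.

**Remark 3.1.** The selection in Theorem 3.1 is nonconstructive, so it gives no numerical rule for the weights in Algorithm 3.1. We have not decided whether Theorem 3.2 holds in every reflexive space, or whether uniform asymptotic regularity can be removed from (C3).
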